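# How fast can a Wiener-Hammerstein system be identified in polynomial time?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the static characteristic of a Wiener-Hammerstein system at a point from $M$ observations. The characteristic is Lipschitz, the unknown impulse responses decay exponentially, and the noise is i.i.d. with finite variance. The input is bounded and i.i.d., with an unknown density bounded below near the point. We construct an estimate that uses $O(M)$ operations and has error $2^{-c\sqrt{\log M\log\log M}}$. If the Ring-LWE problem of lattice cryptography is exponentially hard for classical circuits, then no polynomial-time estimate does better, apart from the constant $c$. This is so even for Wiener systems with uniform input and Gaussian noise. Exponential hardness of plain LWE also excludes every polynomial rate, although such a rate is attainable in time $M^{O(\log M)}$.

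**Keywords:** Wiener-Hammerstein system, nonparametric identification, rate of convergence, computational complexity, learning with errors.

## 1. INTRODUCTION

A nonlinearity that follows an unknown filter is difficult to identify, because its argument is not measured. Polynomial rates of convergence are known for Wiener systems when the input is Gaussian and the characteristic is invertible (Greblicki and Pawlak [2008]), or when the filter has a finite parametrization (Pawlak et al. [2007]). They are also known for single-index regression in fixed dimension (Lepski and Serdyukova [2014]).

Mzyk [2007, 2010, 2012] dispenses with these restrictions. His estimate of the characteristic $\mu(x)$ averages the outputs at times when $\delta_k(x)=\sum_j\lambda^j|u_{k-j}-x|\le h$, where $\lambda$ is a known bound on the decay of the filters. It costs $O(M)$ operations. Its error bound is of order $h$, and $h$ cannot usefully be taken below $2^{-C\sqrt{\log M}}$. Mzyk [2010] attributes the slow convergence to the lack of prior information.

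We ask whether it is instead the price of fast computation. Under a hardness hypothesis from cryptography, the answer is essentially yes. Logarithms are binary, and

$$\ell(M)=\sqrt{\log M\,\log\log M}.$$

Under the assumptions of Section 2, the results are as follows.

- In Sections 3–4 we construct an estimate with error $2^{-c\ell(M)}$. It also costs $O(M)$ operations, and it does not require knowledge of $\lambda$. An exhaustive version attains a polynomial rate in time $M^{O(\log M)}$.
- In Section 5 we show that exponential hardness of Ring-LWE forces every polynomial-time estimate to have worst-case error at least $2^{-C\ell(M)}$. Exponential hardness of plain LWE gives the weaker bound $2^{-C\ell(M)^{4/3}}$, which still excludes polynomial rates.

The closest earlier lower bound is that of Song et al. [2021], who derive hardness of learning a periodic ridge function from lattice problems; see also Gupte et al. [2022] and Damian et al. [2024]. Those works have independent Gaussian regressors of growing dimension. Here the class of systems is fixed, and the regressors are overlapping windows of one scalar signal. Simulating these overlaps is the main difficulty.

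Several tools are borrowed. The elimination in Proposition 2 is due to Blum et al. [2003], and Feldman et al. [2009] used it to find large Fourier coefficients. Proposition 5 adapts the short-secret reductions of Goldwasser et al. [2010], Brakerski et al. [2013], Micciancio [2018] and Boudgoust et al. [2023]. Proposition 6 is a form of the modulus–dimension exchange of Brakerski et al. [2013]. Proposition 7 is in the spirit of the rejection kernels of Brennan et al. [2018]. The use of nearly disjoint windows recalls Nisan and Wigderson [1994].

## 2. STATEMENT OF THE PROBLEM

We observe $\{(u_k,y_k)\}_{k=1}^M$ from the stationary system

$$x_k=\sum_{j\ge0}\lambda_ju_{k-j},\qquad y_k=\sum_{i\ge0}\gamma_i\,\mu(x_{k-i})+z_k. \tag{1}$$

The Wiener system is the case $\gamma_0=1$, $\gamma_i=0$ for $i>0$.

### 2.1 Assumptions

Fix $c_1\ge1$, $0<\lambda<1$, $0<\varepsilon\le1$, and an interval $[x-r_0,x+r_0]\subset[-\frac12,\frac12]$ with $r_0>0$.

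**(A1)** The inputs are i.i.d. and $|u_k|\le\frac12$. Their unknown density is at least $\varepsilon$ on $[x-r_0,x+r_0]$.

**(A2)** $|\lambda_j|,|\gamma_j|\le c_1\lambda^j$ and $\sum_j\lambda_j=\sum_j\gamma_j=1$.

**(A3)** $\mu$ is Lipschitz with constant 1, and $|\mu(0)|\le1$.

**(A4)** The noise is i.i.d. and independent of the input, with mean zero and variance at most 1.

The risk of an estimate is

$$\mathcal R(\widehat\mu_M)=\sup E\big(\widehat\mu_M(x)-\mu(x)\big)^2,$$

where the supremum is over all systems, inputs and noises satisfying (A1)–(A4). An estimate is *efficient* if, for some fixed $k$, a randomized Boolean circuit of size $M^k$ computes it from the binary digits of the data. This includes all classical polynomial-time algorithms.

### 2.2 Comments to assumptions

1) Mzyk [2010] also assumes a Lipschitz characteristic for his rate. He allows stationary ergodic noise, so (A4) is more restrictive than his condition.

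2) For uniform input and $k>n=\lfloor\log_\lambda h\rfloor$,
$$P(\delta_k(x)\le h)\le\prod_{j<n}2h\lambda^{-j}\le2^{-c\log^2(1/h)}$$
when $h$ is small. Hence for $h\le2^{-C\sqrt{\log M}}$, with $C$ large, his estimate selects no observation with probability tending to one.

3) Positive constants $c,C$ may change from line to line. They are uniform over the class (A1)–(A4). Sample sizes and dimensions are assumed sufficiently large.

## 3. BACKGROUND OF THE APPROACH

The noise-free output is $F(u_k,u_{k-1},\dots)$, where $F(w)=\sum_i\gamma_i\mu(\sum_j\lambda_jw_{i+j})$. By (A2) and (A3),

$$F(x,x,\dots)=\mu(x),\qquad |F(w)-F(w')|\le c_1^2\sum_j(j+1)\lambda^j|w_j-w_j'|. \tag{2}$$

Let $F_d(w_0,\dots,w_{d-1})$ be $F$ with the remaining arguments integrated against the input law. Put

$$K=2^{13d},\qquad \theta=2^{-12d},\qquad \chi(v)=e^{2\pi iv}.$$

For $0<r\le r_0$, divide $[x-r,x+r)$ into $K$ equal cells, with left endpoints $u(j)=x-r+2rj/K$, $j=0,\dots,K-1$. On $\mathbb Z_K^d$ define

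$$g(V)=F_d\big(u(V_0),\dots,u(V_{d-1})\big)\prod_{j<d}\sin^2(\pi V_j/K).$$

Fourier coefficients are normalized as $\hat g(\xi)=K^{-d}\sum_Vg(V)\chi(-\xi\cdot V/K)$.

**Proposition 1.** *With $V^*=(K/2,\dots,K/2)$,*

$$|g(V^*)-\mu(x)|\le Cd\lambda^d,\qquad \sum_\xi|\hat g(\xi)|^{3/4}\le C4^d. \tag{3}$$

**Proof.** The first bound follows from (2).

The signal $x_k$ stays in a fixed bounded interval. Extend $\mu$ from that interval, by reflection, to a periodic Lipschitz function with Fourier coefficients $\mu_t$. Parseval's identity gives $\sum t^2|\mu_t|^2\le C$, and Hölder's inequality gives

$$\sum_{t\ne0}|\mu_t|^{3/4}\le\Big(\sum t^2|\mu_t|^2\Big)^{3/8}\Big(\sum_{t\ne0}|t|^{-6/5}\Big)^{5/8}\le C.$$

Insert this series in $F$. Integrating out the old inputs multiplies each term by a number of modulus at most one. Since $\sum|\gamma_i|^{3/4}\le C$, the function $F_d$ is a combination of exponentials $\chi(\omega\cdot w)$, $\omega\in\mathbb R^d$, whose coefficients $b$ satisfy $\sum|b|^{3/4}\le C$.

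The function $|\cdot|^{3/4}$ is subadditive, and exponentials factorize. It therefore suffices to obtain the bound 4 for a single exponential in one coordinate. We have

$$\Big|\int_0^1\sin^2(\pi v)\chi(-\omega v)\,dv\Big|=\frac{|\sin\pi\omega|}{2\pi|\omega|\,|1-\omega^2|}.$$

This is always at most $\frac12$, and it is at most $|\omega|^{-3}$ for $|\omega|\ge2$. So for every real $\omega$, the $\frac34$-th powers of the moduli of the Fourier coefficients of $\sin^2(\pi v)\chi(\omega v)$ on $[0,1]$ sum to at most
$$4\cdot2^{-3/4}+2\sum_{j\ge2}j^{-9/4}<4.$$
Sampling on the grid adds together coefficients whose frequencies agree modulo $K$, which cannot increase this sum. ■

Thus few frequencies matter, but they must be located among $2^{13d^2}$ candidates. The next result saves a factor $\log d$ in the exponent.

**Proposition 2.** *Let $d=\lfloor\ell(M)/25\rfloor$ and $n=\lfloor M^{1/5}\rfloor$. Suppose we have $n$ independent copies of $(V,Y)$, where $V$ is uniform on $\mathbb Z_K^d$, $Y=\pm1$, and $f(V)=E[Y|V]$. In $O(M^{1/2})$ operations one can compute a list of size $M^{o(1)}$ which, with probability $1-O(1/M)$, contains every $\xi$ with $|\hat f(\xi)|\ge\beta:=\theta/K$.*

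**Proof.** Put $t=\lfloor\frac12\log d\rfloor$, and divide the coordinates into $t+1$ nearly equal groups. The number of possible values of a group is at most

$$2^{13d\lceil d/(t+1)\rceil}=2^{(26+o(1))d^2/\log d}\le M^{1/10}.$$

*Eliminating one group.* Given $n'$ samples, write $V=(V^{(1)},V^{(2)})$, where $V^{(1)}$ is the group to be eliminated. Sort the samples into queues according to $V^{(1)}$. Repeat the following $\lfloor n'/4\rfloor$ times: choose a queue uniformly at random, remove two samples $(V,Y)$ and $(V',Y')$ from it, and output $(V^{(2)}-V'^{(2)},YY')$.

With infinite queues the outputs would be i.i.d., with uniform first component. By Parseval's identity, their regression function would have the coefficient

$$E\,\Big|E\big[Y\chi(-\xi^{(2)}\cdot V^{(2)}/K)\,\big|\,V^{(1)}\big]\Big|^2=\sum_{\xi^{(1)}}|\hat f(\xi^{(1)},\xi^{(2)})|^2 \tag{4}$$

at the frequency $\xi^{(2)}$. The expected supply of each queue is at least twice its expected demand. For $n'\ge M^{1/5-o(1)}$ this supply is at least $M^{1/10-o(1)}$. By Chernoff's bound, the finite and infinite procedures can therefore be coupled to agree with probability $1-O(M^{-2})$.

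*Building the list.* Eliminate all groups but one. There remain $M^{1/5-o(1)}$ samples. By (4), if $|\hat f(\xi)|\ge\beta$, then the coefficient at the surviving part of $\xi$ is at least

$$\beta_*:=\beta^{2^t}\ge2^{-25d^{3/2}}=M^{-o(1)}.$$

By Hoeffding's inequality, all the at most $M^{1/10}$ coefficients are estimated to within $\beta_*/4$ with probability $1-O(M^{-2})$. Keep those whose estimate has modulus at least $\beta_*/2$. By Parseval's identity there are at most $16\beta_*^{-2}$ of them. Stop with an empty list if there are more.

Do this for each choice of the surviving group, and return the Cartesian product of the $t+1$ lists. Its size is $2^{O(d^{3/2}\log d)}=M^{o(1)}$. The total work is $M^{3/10+o(1)}$. ■

## 4. ESTIMATION OF THE STATIC CHARACTERISTIC

### 4.1 The estimate

Let $n=\lfloor M^{1/5}\rfloor$, and let $[\,\cdot\,]_1$ denote clipping to $[-1,1]$.

**Step 1.** From the first half of the inputs, compute the relative frequencies $\widehat p_j$ of the $K$ cells, and their minimum $\widehat p_{\min}$.

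**Step 2.** Cut the second half of the record into blocks of length $\lceil\log^2M\rceil$. Consider a block that ends at time $k$. Discard it unless $u_k,\dots,u_{k-d+1}$ all lie in cells, say $V_0,\dots,V_{d-1}$. In that case accept it with probability $\prod_j(\widehat p_{\min}/\widehat p_{V_j})$. Give an accepted block a random label $Y=\pm1$ with mean $[y_k/K]_1\prod_j\sin^2(\pi V_j/K)$.

**Step 3.** Apply Proposition 2 to the first $n$ accepted pairs $(V,Y)$, obtaining a list $\mathcal L$.

**Step 4.** From the next $n$ accepted pairs compute $\tilde g(\xi)=\frac Kn\sum Y\chi(-\xi\cdot V/K)$ for $\xi\in\mathcal L$, and put

$$\widehat\mu_M(x)=\operatorname{Re}\sum_{\xi\in\mathcal L:\ |\tilde g(\xi)|\ge2\theta}(-1)^{\xi_0+\dots+\xi_{d-1}}\,\tilde g(\xi), \tag{5}$$

clipped to $[-2,2]$. If any step cannot be completed, the estimate is zero.

### 4.2 Limit properties

**Theorem 3.** *Assume (A1)–(A4).*

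*(a) Take $d=\lfloor\ell(M)/25\rfloor$ and $r=1/d$. The estimate (5) uses $O(M)$ arithmetic operations on numbers of $O(\log M)$ digits, needs none of $c_1,\lambda,\varepsilon,r_0$, and satisfies*
$$\mathcal R(\widehat\mu_M)\le C(d^2\lambda^{2d}+4^{-d})\le2^{-c\,\ell(M)}.$$

*(b) Take $r=r_0$ and $d=\lfloor c\log M\rfloor$ with $c$ small enough, and replace Step 3 by $\mathcal L=\mathbb Z_K^d$. The running time is $M^{O(\log M)}$, and $\mathcal R(\widehat\mu_M)=O(M^{-\delta})$ for some $\delta>0$.*

**Proof.** In both cases

$$K(\varepsilon r)^{-d}\le M^{1/100}. \tag{6}$$

*The accepted pairs.* For each block, replace the inputs preceding it by an independent copy. By (2), this changes its last output by $O(M^{-2})$. With probability $1-O(1/M)$, no label changes under the natural coupling. We may therefore treat the blocks as i.i.d. and independent of Step 1.

The cell probabilities satisfy $p_j\ge2r\varepsilon/K$. By (6) and Hoeffding's inequality, $p_j/\widehat p_j=1+O(M^{-1/4})$ for all $j$, with probability $1-O(1/M)$. Condition on such an outcome of Step 1.

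A block is accepted with cell vector $V$ with probability $\widehat p_{\min}^{\,d}\prod_j(p_{V_j}/\widehat p_{V_j})$. The total acceptance probability is at least $\frac12(\varepsilon r)^d$, so $2n$ blocks are accepted with probability $1-O(1/M)$. The law of an accepted $V$ is within $O(dM^{-1/4})$ of uniform in total variation. Given $V$, acceptance does not affect the law of $Y$. Hence, at a total cost of $O(M^{-1/21})$ in probability, the $2n$ pairs may be taken i.i.d. with $V$ exactly uniform.

Let $f$ be their regression function. We have $|K[y/K]_1-y|\le y^2/K$, and the conditional second moment of $y_k$ given the inputs is bounded. The cells have width at most $1/K$. Together with (2), this gives

$$\|Kf-g\|_\infty\le C/K\le\theta/2.$$

*The error.* By Proposition 2 in case (a), and trivially in case (b), $\mathcal L$ contains every $\xi$ with $|\hat g(\xi)|\ge3\theta$, with probability $1-O(1/M)$. By (6), $n\theta^2/K^2\ge M^{1/10}$, while $|\mathcal L|\le2^{O(\log^2M)}$. Hoeffding's inequality then gives $|\tilde g-\hat g|\le\theta$ on $\mathcal L$, with probability $1-O(1/M)$.

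On these events, the set of frequencies used in (5) contains $\{|\hat g|\ge3\theta\}$ and is contained in $\{|\hat g|\ge\theta\}$. The sign in (5) equals $\chi(\xi\cdot V^*/K)$. By (3), the sum in (5) differs from $g(V^*)$ by at most

$$\theta\cdot C4^d\theta^{-3/4}+(3\theta)^{1/4}\cdot C4^d=O(2^{-d}).$$

Since $|\mu(x)|\le\frac32$, the risk is $O(d^2\lambda^{2d}+4^{-d}+M^{-1/21})$. Both risk bounds follow.

In case (a), Steps 1–2 take $O(M)$ operations and Steps 3–4 take $O(M^{1/2})$. All thresholds are $M^{-o(1)}$, so $O(\log M)$ digits suffice. In case (b), the list has $2^{O(\log^2M)}$ elements. ■

## 5. THE LIMIT OF EFFICIENT ESTIMATION

### 5.1 Hypotheses and the lower bound

We recall the learning with errors (LWE) problem of Regev [2009] and its ring version (Lyubashevsky et al. [2013]). Let $N$ run over the powers of two. Let $q=q(N)$ be a prime with $q\equiv3\pmod8$ and $N^5\le q\le N^A$, for a fixed $A$. Put $\alpha=N^{-4}$ and $\mathbb T=\mathbb R/\mathbb Z$.

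Take $\nu=N$ in the *ring case* and $\nu=1$ in the *plain case*. Let $R=\mathbb Z[X]/(X^\nu+1)$ and $R_q=R/qR$. Identifying polynomials with their coefficient vectors makes $\mathbb T^\nu$ an $R$-module.

A secret $c\in R_q^{N/\nu}$ is drawn once, uniformly. An LWE sample is

$$\big(a,\ \langle a,c\rangle/q+e \bmod1\big),\qquad a\text{ uniform on }R_q^{N/\nu},\quad e\sim\mathcal N(0,\alpha^2I_\nu).$$

A circuit *solves* the problem if its acceptance probabilities on independent LWE samples and on uniform samples differ by at least $N^{-2}$. This difference is its *advantage*. The number of samples is limited only by the size of the circuit.

**(H1)** For some $A$, some moduli $q(N)$ and some $\kappa>0$, no randomized circuit of size $2^{\kappa N}$ solves the ring problem, for all large $N$.

**(H2)** The same holds for the plain problem.

These are unproved hypotheses. They agree with the best classical attacks known to us, which take time $2^{\Theta(N)}$. They say nothing about quantum computation, where faster algorithms for certain ring instances have been reported (see the discussion in arXiv:2612.22786).

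**Theorem 4.** *Let $\widehat\mu_M$ be efficient. The following statements hold even if the risk is taken only over Wiener systems with input uniform on $[-\frac12,\frac12]$ and $\mathcal N(0,1)$ noise.*

*(a) Under (H1), $\mathcal R(\widehat\mu_M)\ge2^{-C\ell(M)}$ for all large $M$.*

*(b) Under (H2), $\mathcal R(\widehat\mu_M)\ge2^{-C\ell(M)^{4/3}}$ for all large $M$.*

*(c) Without either hypothesis, if $\mathcal R(\widehat\mu_M)=O(M^{-\delta})$ for some $\delta>0$, then the ring problem is solved by circuits of size $2^{O(\sqrt{N\log N})}$ and the plain problem by circuits of size $2^{O((N\log N)^{2/3})}$.*

*The constants may depend on $\lambda$, $A$, $\kappa$, $\delta$ and the exponent $k$ in the definition of efficiency.*

The proof occupies the rest of this section. Its notation is independent of Sections 3–4.

### 5.2 The hard systems

Choose a set $\mathcal S$ of $d$ positive lags, and a scale $\Lambda$, as follows.

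- In the ring case, $\Lambda=\sqrt{N\log N}$, $d=\lceil\Lambda\rceil$ and $\mathcal S=\{1,\dots,d\}$.
- In the plain case, $\Lambda=(N\log N)^{2/3}$, $d=\lceil\sqrt\Lambda\rceil$, and $\mathcal S$ is a Sidon set with $\max\mathcal S=O(d^2)$. This means that its nonzero differences are distinct. Such sets exist by Erdős and Turán [1941].

Put

$$D=\max\mathcal S,\qquad m=\lceil(A+2)N/d\rceil,\qquad B=N^5,\qquad\tau=1/N,$$
$$Q=\lceil B^m\lambda^{-D-1}\rceil,\qquad\eta=1/(2\pi Q),\qquad p=\sqrt\eta .$$

In both cases $D=O(\Lambda)$ and $m\log N\asymp\Lambda$. Therefore

$$\log(1/\eta)\asymp\Lambda,\qquad pD\le N^{-2m}. \tag{7}$$

Draw digits $s_{l,j}$, for $1\le l\le m$ and $j\in\mathcal S$, independently and uniformly from $\{0,\dots,N-1\}$. Set $\xi_j=\sum_lB^{l-1}s_{l,j}$ and $\xi(X)=\sum_{j\in\mathcal S}\xi_jX^j$. For $\omega=\pm1$, define a Wiener system by

$$\sum_j\lambda_jX^j=1+\frac{(1-X)\xi(X)}Q,\qquad\mu(v)=\omega\eta\cos\big(2\pi Q(v-x)\big). \tag{8}$$

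Here $\lambda_0=1$ and $\sum\lambda_j=1$. Also $|\lambda_j|\le B^m/Q\le\lambda^j$ for $1\le j\le D+1$, and the later coefficients vanish. So (A2) and (A3) hold, and $\mu(x)=\omega\eta$.

Identify the input range with $\mathbb T$. The differences $v_k=u_k-u_{k-1}\bmod1$ are i.i.d. uniform, and

$$y_k=\eta\cos2\pi\phi_k+z_k,\qquad\phi_k=Q(u_k-x)+\frac{1-\omega}4+\sum_{j\in\mathcal S}\xi_jv_{k-j}\bmod1. \tag{9}$$

Our task is to simulate (9) without knowing the digits.

### 5.3 Auxiliary results

Arrange the digits as elements $s_1,\dots,s_J$ of $R$. In the ring case, $J=m$ and $s_l=\sum_js_{l,j}X^j$. In the plain case, $J=md$ and the $s_i$ are the digits themselves.

Let $[s_i]$ be the matrix of multiplication by $s_i$, and put $\Gamma=\sum_i[s_i][s_i]^T$. Then

$$\|\Gamma\|\le md^2N^2\le N^4,$$

so all covariance matrices below are positive definite. Moreover, $\Gamma$ takes at most $N^{4d}$ values. Indeed, in the ring case it is multiplication by $\sum_ls_l(X)s_l(X^{-1})$, which is determined by $d$ integers in $[0,mdN^2]$. In the plain case it is one such integer.

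Let $\mathcal E_s$ be the law of $(V_1,\dots,V_J,W)$, where the $V_i$ are independent and uniform on $\mathbb T^\nu$, and

$$W=\sum_is_iV_i+\mathcal N(0,\tau^2I-\alpha^2\Gamma)\bmod1. \tag{10}$$

**Proposition 5.** *Suppose a circuit of size $T$ distinguishes independent samples of $\mathcal E_s$, with $s$ drawn once, from uniform samples with advantage $1/5$. Then a circuit of size $(TN)^{O(1)}$ solves the corresponding LWE problem.*

**Proof.** We pass from $\mathcal E_s$ to the uniform law in three steps.

*First step.* Given $U_1,\dots,U_J\in\mathbb T^\nu$, draw independent $e_i'\sim\mathcal N(0,\alpha^2I)$ and set

$$V_i=U_i+e_i',\qquad W=\sum_is_i(U_i-e_i')+\mathcal N(0,\tau^2I-5\alpha^2\Gamma).$$

If the $U_i$ are uniform, then the $V_i$ are uniform and independent of the $e_i'$. Since $U_i-e_i'=V_i-2e_i'$, the result has exactly the law $\mathcal E_s$.

Now replace the $U_i$, one index at a time, by $\langle a,c_i\rangle/q+e_i$. The secrets $c_i$ are independent, and $a$ is common to all $i$ within a sample. Distinguishing two consecutive stages is an instance of LWE, since a reduction that sees $a$ can generate everything else itself.

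After all $J$ replacements, put $t=\sum_is_ic_i\in R_q^{N/\nu}$. The Gaussian vectors $e_i+e_i'$ and $e_i-e_i'$ are independent. So a sample now has the form

$$V_i=\langle a,c_i\rangle/q+\mathcal N(0,2\alpha^2I),\qquad W=\langle a,t\rangle/q+\mathcal N(0,\tau^2I-3\alpha^2\Gamma), \tag{11}$$

with independent noises. It depends on $s$ only through $(t,\Gamma)$.

*Second step.* For $s\ne s'$, some $s_i-s_i'$ is invertible in $R_q$. In the plain case this holds because $q$ is a prime exceeding $N$. In the ring case, $q\equiv3\pmod8$ has order $N/2$ modulo $2N$, so the irreducible factors of $X^N+1$ modulo $q$ have degree $N/2>d$. Thus $s\mapsto\sum s_ic_i$ is a universal hash family with key $(c_i)$.

We use the leftover hash lemma with side information (Dodis et al. [2008]). Suppose a uniform variable on $K_0$ points is hashed by a universal family into $K_1$ points, and the side information has at most $K_2$ values. Then, jointly with the key and the side information, the hash is within $\frac12\sqrt{K_1K_2/K_0}$ of an independent uniform variable.

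Here $K_0\ge N^{(A+2)N}$, $K_1\le N^{AN}$ and $K_2\le N^{4d}\le N^N$. At a cost of $N^{-N/2}$ in total variation, we may therefore take $t$ uniform and independent of $((c_i),\Gamma)$.

*Third step.* Now (11) consists of $J+1$ LWE streams with independent secrets and common $a$, with further independent Gaussian noise added. Replacing the streams one at a time by uniform ones gives the uniform law.

One of the $2J+1=O(N)$ replacements must change the acceptance probability by at least $N^{-2}$. ■

Next we pack $m$ numbers into one input value. Let $\varphi_\alpha$ be the density of $\mathcal N(0,\alpha^2)$ modulo 1. It satisfies $\varphi_\alpha\le\varphi_\alpha(0)\le1/\alpha$.

**Proposition 6.** *From a uniform $(V_1,\dots,V_m)\in\mathbb T^m$ one can generate $v\in\mathbb T$, in an expected number $2^{O(\Lambda)}$ of trials, such that the joint law is within $e^{-N^2}$ in total variation of the law*

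$$v\text{ uniform},\qquad V_l=B^{l-1}v+\zeta_l\bmod1,\qquad\zeta_l\text{ i.i.d. }\mathcal N(0,\alpha^2),\text{ independent of }v. \tag{12}$$

**Proof.** Under (12), the density of $V$ is

$$\rho(V)=\sum_{k\in\mathbb Z^m:\ \sum_lk_lB^{l-1}=0}e^{-2\pi^2\alpha^2|k|^2}e^{2\pi ik\cdot V}.$$

The first nonzero entry of a nonzero $k$ in this sum is divisible by $B$, so $\alpha|k|\ge N$. Hence
$$|\rho-1|\le e^{-\pi^2N^2}(1+1/\alpha)^m\le e^{-N^2}.$$
It remains to sample $v$ from its conditional law given $V$ under (12). Propose a uniform $v$ and accept it with probability

$$\prod_l\frac{\varphi_\alpha(V_l-B^{l-1}v)}{\varphi_\alpha(0)}. \tag{13}$$

Each trial succeeds with probability $\rho(V)\varphi_\alpha(0)^{-m}\ge\alpha^m/2$. ■

The signal in (9) is weak. As a result, a noisy phase is needed at only a small fraction of the times.

**Proposition 7.** *There is an efficiently samplable density $\mathcal K(\cdot\,|\psi)$, $\psi\in\mathbb T$, with the following property for every $\phi$. With probability $1-p$, draw $y\sim\mathcal N(0,1)$. With probability $p$, draw $\epsilon\sim\mathcal N(0,\tau^2)$ and then $y\sim\mathcal K(\cdot\,|\phi+\epsilon)$. The law of $y$ is within $O(2^{-N})$ of $\mathcal N(\eta\cos2\pi\phi,1)$ in total variation.*

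**Proof.** Let $\varphi$ be the standard normal density and $H_n(y)=E(y+iZ)^n$, $Z\sim\mathcal N(0,1)$, the Hermite polynomials. They are orthogonal in $L^2(\varphi)$ with $\|H_n\|^2=n!$, and
$$\varphi(y-b)=\varphi(y)\sum_{n\ge0}b^nH_n(y)/n!.$$
For $n\le N$ define

$$P_n(\psi)=2^{-n}\sum_{j=0}^n\binom nje^{2\pi^2\tau^2(n-2j)^2}\cos\big(2\pi(n-2j)\psi\big).$$

Then $EP_n(\phi+\epsilon)=\cos^n2\pi\phi$ and $|P_n|\le e^{2\pi^2}$. Put

$$G(y,\psi)=\sum_{n=1}^N\frac{\eta^n}{n!}H_n(y)P_n(\psi).$$

For $|y|\le N$ we have $|G|\le e^{2\pi^2}\big(Ee^{\eta(N+|Z|)}-1\big)=O(\eta N)\le p$. Let $\mathcal K(y|\psi)$ be proportional to

$$\varphi(y)\big(1+p^{-1}G(y,\psi)\mathbf 1_{|y|\le N}\big).$$

The bracket lies in $[0,2]$, so $\mathcal K$ can be sampled by rejection from $\varphi$.

We have $\int\varphi G\,dy=0$ and $\|G\|_{L^2(\varphi)}=O(\eta)$. By the Cauchy–Schwarz inequality, $\mathcal K$ differs from $\varphi(1+G/p)$ by $O(e^{-N^2/4})$ in $L^1$. Up to this error, the density of $y$ is

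$$\varphi(y)\sum_{n=0}^N\frac{(\eta\cos2\pi\phi)^n}{n!}H_n(y).$$

The omitted terms of the Hermite series have $L^1$ norm at most $(\sum_{n>N}\eta^{2n}/n!)^{1/2}=O(2^{-N})$. ■

### 5.4 Proof of Theorem 4

We first prove the following claim.

> Let $M\le2^{N/2}$. Suppose an estimate of size $T\ge M$ has mean square error less than $\eta^2/4$ on every system (8). Then a circuit of size $T^{O(1)}2^{O(\Lambda)}$ solves the LWE problem, with an absolute exponent of $T$.

We are given samples that are either from $\mathcal E_s$ or uniform, and we build a test for Proposition 5. Mark each time $1,\dots,M$ independently with probability $p$. We shall produce i.i.d. uniform $v_k$, $1-D\le k\le M$, and for each marked $k$ a number

$$W_k=\sum_{j\in\mathcal S}\xi_jv_{k-j}+\epsilon_k\bmod1. \tag{14}$$

Given the marks, the $\epsilon_k$ are to be i.i.d. $\mathcal N(0,\tau^2)$ and independent of all the $v_k$. The laws described next refer to samples from $\mathcal E_s$, and hold up to the errors in Proposition 6.

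*Ring case.* Take one sample (10). Apply Proposition 6 to each of the $N$ coordinates of $(V_1,\dots,V_m)$. This gives a uniform $v\in\mathbb T^N$ with

$$W=\xi(X)\,v+\sum_ls_l\zeta_l+\mathcal N(0,\tau^2I-\alpha^2\Gamma).$$

The middle term has covariance $\alpha^2\Gamma$. So the total noise is $\mathcal N(0,\tau^2I)$ and is independent of $v$. In the coordinates $d,\dots,N-1$, the ring product is an ordinary convolution, with no wrap-around.

Group the marked times into clusters, joining consecutive marks at distance less than $d$. Let $n_0=\lfloor(N-1)/d\rfloor$, and abort if some cluster has more than $n_0$ marks. Since $mn_0\log N\sim(A+2)N$, (7) bounds the probability of this by $M(pd)^{n_0}\le M2^{-N}$.

A cluster with first mark $k_1$ and last mark $k_2$ involves only $v_{k_1-d},\dots,v_{k_2-1}$. These intervals are disjoint for different clusters, and $d+k_2-k_1\le N-1$. Use a fresh sample for each cluster. Fill its interval with the initial coordinates of $v$, and let $W_k$ be the coordinate $d+k-k_1$ of $W$. This gives (14).

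*Plain case.* Let $n_0=\lceil\log M/(m\log N)\rceil$. Abort if some marked time has at least $n_0$ marks among its $D-1$ predecessors. By (7), this has probability at most $Mp(pD)^{n_0}\le p$.

Process the marks in increasing order. Two distinct translates of a Sidon set share at most one point. So at a marked time $k$, at most $n_0$ of the values $v_{k-j}$, $j\in\mathcal S$, have already been assigned.

Draw samples $((V_{l,j}),W)$ until one is accepted. The acceptance probability of a sample is the product, over the assigned $j$, of (13) evaluated at $V_l=V_{l,j}$ and $v=v_{k-j}$. The expected number of trials is at most
$$\alpha^{-mn_0}\le M^4N^{4m}.$$
Given acceptance, each assigned column satisfies $V_{l,j}=B^{l-1}v_{k-j}+\zeta_{l,j}$ with fresh independent Gaussian errors. The other columns remain uniform, and we obtain their $v_{k-j}$ from Proposition 6.

Set $W_k=W$. Its noise has variance $\alpha^2\Gamma+(\tau^2-\alpha^2\Gamma)=\tau^2$. It is independent of the new values of $v$ and of everything generated earlier. This again gives (14).

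*The test.* In either case, draw the unassigned $v_k$ and $u_{-D}$ uniformly, and set $u_k=u_{k-1}+v_k\bmod1$. Choose a random sign $\omega$. At unmarked times draw $y_k\sim\mathcal N(0,1)$. At marked times draw

$$y_k\sim\mathcal K\Big(\cdot\ \Big|\ Q(u_k-x)+\frac{1-\omega}4+W_k\Big).$$

Run the estimate on these data, and accept if $\omega\widehat\mu_M(x)>0$. An aborted run rejects.

Suppose the samples come from $\mathcal E_s$. By (9), (14) and Proposition 7, the data are within $o(1)$ in total variation of a record of the system (8). Here we use $M\le2^{N/2}$ to sum the errors. By Markov's inequality, the test accepts with probability at least $\frac34-o(1)$.

Suppose the samples are uniform. Then the $W_k$ are i.i.d. uniform and independent of the inputs. The data are therefore independent of $\omega$, and the test accepts with probability at most $\frac12$. Its advantage exceeds $\frac15$.

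*Cost.* Stop each rejection loop after $N$ times the bound on its expected length. This changes the probabilities by $o(1)$. The remaining operations, here and in Proposition 5, are arithmetic, elementary functions, Gaussian sampling with well-conditioned covariances, and comparisons with independent uniform variables. Working with $(TN)^{O(1)}$ digits reproduces all comparisons, and all digits that are read, with probability $1-o(1)$. The test thus has size $T^{O(1)}2^{O(\Lambda)}$, and Proposition 5 proves the claim.

*Conclusion.* For (a) and (b), let $T=M^k$, where we may assume $k\ge1$. Choose a power of two $N$ with $C_0\log M\le N<2C_0\log M$. Since $\Lambda=o(N)$, a large constant $C_0\ge2$ makes the circuit in the claim smaller than $2^{\kappa N}$. The hypothesis then forces

$$\mathcal R(\widehat\mu_M)\ge\eta^2/4=2^{-O(\Lambda)}.$$

In the ring case $\Lambda\asymp\ell(M)$, and in the plain case $\Lambda\asymp\ell(M)^{4/3}$.

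For (c), given $N$, choose $M=2^{O(\Lambda)}$ large enough that the risk is below $\eta^2/4$. Then $M\le2^{N/2}$, and the claim gives a circuit of size $2^{O(\Lambda)}$. ■

**Remark 8.** Further smoothness does not remove the obstruction. For a fixed integer $b\ge1$, take $\eta=(2\pi Q)^{-b}$ in (8). The first $b$ derivatives of $\mu$ are then bounded by one, and (7) and the rest of the proof are unchanged.

## 6. CONCLUSIONS

Under (A1)–(A4) and (H1), the best risk of a polynomial-time estimate is

$$2^{-\Theta\left(\sqrt{\log M\log\log M}\right)},$$

and this order of the exponent is reached with $O(M)$ operations and without knowledge of $\lambda$. The exponent of Mzyk's simple estimate is within a factor of order $\sqrt{\log\log M}$ of it. The data themselves permit a polynomial rate, so under (H1) or (H2) the obstacle to such a rate is computational.

The results are asymptotic. The estimate (5) is not proposed for records of practical length, and we report no simulation. The constant in the exponent is not determined, and we do not know whether (H2) alone gives the matching lower bound.
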